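# Near-optimal matching in one random-order pass by learning the advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum matching when a graph on $n$ vertices is revealed once, in random order, and every edge must be kept or discarded on arrival. Under adversarial arrivals, no algorithm with near-linear memory can approach the optimum. Under random edge arrivals, the best approximation ratio known to us is slightly above $2/3$. We show that for every $\varepsilon>0$, one pass and $O_\varepsilon(n)$ words of memory give an expected ratio of $1-\varepsilon$ on all graphs. In the random vertex arrival model of online bipartite matching, the same method lets every arriving vertex commit to a shortlist of $O_\varepsilon(1)$ neighbors, at an expected loss of $\varepsilon n$ matches. Our algorithm takes no external advice. It uses a short prefix of the input to learn which later edges will be needed.

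## 1 Introduction

Random arrivals let an algorithm treat the start of its input as a sample of the rest. Choo, Gouleakis, Ling and Bhattacharyya [CGLB24] used this to test a forecast in online bipartite matching. Their algorithm finds a near-maximum matching when the forecast is accurate. Otherwise it falls back on an advice-free method, for which the best known ratio is $0.698$ [PT26].

Their forecast is the full histogram of neighborhoods. In general it cannot be learned from a prefix, since every neighborhood may occur only once. We ask whether the prefix still reveals enough to preserve a near-maximum matching.

Some slack is necessary. If every arrival must be matched immediately, no ratio above $1-e^{1-e}\approx 0.821$ is possible [CGPV25]. We therefore use the slack that is standard in streaming: the algorithm irrevocably keeps a sparse set of edges, and chooses its matching among them at the end.

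**Goal 1.1.** *Under random arrivals and without advice, can a one-pass algorithm with near-linear memory find a $(1-\varepsilon)$-approximate maximum matching for every fixed $\varepsilon>0$?*

For edge arrivals, this is the central question of a line of work begun by Konrad, Magniez and Mathieu [KMM12]. Bernstein [Ber20] reached $2/3-\varepsilon$. Assadi and Behnezhad [AB21] reached $2/3+\varepsilon_0$ for a small constant $\varepsilon_0$. We obtain two results.

**1. Achieving Goal 1.1 under random edge arrivals.**

**Theorem 1.2.** *For every $\varepsilon>0$ there is a randomized polynomial-time algorithm with the following guarantee. It is given the numbers $n$ and $m$ of vertices and edges of an arbitrary graph $G$, and makes one pass over the edges in uniformly random order. It uses $O_\varepsilon(n\log n)$ bits and outputs a matching of expected size at least $(1-\varepsilon)\mu(G)$, where $\mu(G)$ is the maximum matching size.*

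For fixed $\varepsilon$, the memory is within a constant factor of what it takes to write down a matching.

**2. Constant-size shortlists under random vertex arrivals.**

**Theorem 1.3.** *Consider a bipartite graph $G$ with $n$ offline vertices and $n$ online vertices, the latter arriving in uniformly random order. For every $\varepsilon>0$ there is a randomized polynomial-time algorithm, using $O_\varepsilon(n\log n)$ bits, that irrevocably selects $O_\varepsilon(1)$ edges of each online vertex on arrival. The selected edges contain a matching of expected size at least $\mu(G)-\varepsilon n$.*

In particular, the ratio is $1-\varepsilon$ when $G$ has a perfect matching.

The constants hidden in $O_\varepsilon(\cdot)$ are enormous. Neither theorem improves the competitive ratio of the classical problem, in which the shortlist has size one.

## 2 Preliminaries and related work

From now on, $G$ is a multigraph on a vertex set $\mathcal V$ of total size $n$. An edge is *inside* a vertex set if both its ends lie in that set. We write $x^+=\max(x,0)$ and $\|Z\|_2=(\mathbb E Z^2)^{1/2}$.

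**Arrival models.** The input is a sequence of *items*. In the *edge model*, an item is one edge. In the *vertex model*, $G$ is simple and bipartite, and an item is an online vertex with all its edges. An item *owns* its edges. In both models, any two edges with the same owner share a vertex.

We give the items independent uniform timestamps in $[0,1]$ and present them in timestamp order. An algorithm that knows the number of items can generate the timestamps sequentially, and logarithmically many bits of precision suffice.

A *block* is a time interval $(t,t+p]$, for a constant $p$ fixed below. The *history* at time $t$ consists of the timestamps that are at most $t$, together with all other random choices of the algorithm. Given the history, each unseen item arrives in the next block independently with probability $q=p/(1-t)\ge p$.

### 2.1 Matching with near-linear memory

| | Adversarial order, hardness | Random order, earlier algorithms | Random order, this paper |
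|---|---|---|---|
| Edge arrivals | $1/(1+\ln 2)$ [Kap21] | $2/3+\varepsilon_0$ [AB21] | $1-\varepsilon$ |
| Vertex arrivals | $1-1/e$ [Kap13] | $0.698$ [PT26] | additive loss $\varepsilon n$ |

*Table 1: One-pass guarantees with $n\,\mathrm{polylog}\,n$ memory. The earlier algorithms are the best we are aware of.*

Even in random order, a ratio of $1-\Theta(1/\log n)$ needs $n^{1+\Omega(1/\log\log n)}$ memory [AB21]. The dependence on $1/\varepsilon$ in Theorem 1.2 therefore cannot be polynomial. Shortlists for matching were studied in [ACR26] under stochastic arrivals.

### 2.2 Ideas from earlier work

The search for augmenting paths in Section 3.1 is a version of McGregor's layered search [McG05]. Building a bounded-degree subgraph on a prefix, and then keeping the edges it fails to account for, follows [Ber20]. Shrinking a candidate set around a nearly independent set is the idea of graph containers [KW82]. Local algorithms were used as a source of independence for stochastic matching in [BDH20], and local statistics were estimated from random-order streams in [MMPS17]. Our estimator for unseen edges uses Chebyshev polynomials, as in [WY19]. The vertex hashing in Section 3.5 is from [AKL16].

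Our contribution is to run the search on a graph that has mostly *not yet arrived*, and to steer the containers with noisy estimates of its state.

### 2.3 Two standard facts

The first is a consequence of the time-change theorem for counting processes.

**Fact 2.1.** *Suppose a counting process has intensity $\lambda(t)$, and the intensity vanishes after $\Lambda$ jumps. Then $\int\lambda(t)\,dt$ is stochastically dominated by $\Gamma_\Lambda$, a sum of $\Lambda$ independent exponential variables of mean one.*

The variable $\Gamma_\Lambda$ has mean and variance $\Lambda$, and all its moments are finite.

For a graph $F$ and a radius $r$, let the *ball* $B_F(w)$ be the set of edges with an end at distance at most $r$ from $w$. An *$r$-round local algorithm* is one in which every vertex initially knows its incident edges and their annotations, and then exchanges messages with its neighbors for $r$ synchronous rounds.

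**Fact 2.2.** *A deterministic $r$-round local algorithm gives the same output at $w$ on $F$ as on $B_F(w)$.*

## 3 Learning the advice under random arrivals

Both theorems follow from one additive guarantee.

**Theorem 3.1.** *Let $1/\varepsilon\ge2$ be an integer. In either model, TestAndKeep (Algorithm 1) keeps $O_\varepsilon(n)$ edges, which contain a matching of expected size at least $\mu(G)-3\varepsilon n$. In the vertex model it keeps $O_\varepsilon(1)$ edges of every online vertex.*

**Intuition behind TestAndKeep.** To grow a matching along short augmenting paths, it is enough to answer a constant number of queries of the following form: find a sizable matching inside a given vertex set $I$, unless none exists. We answer a query by installing *rules* that will keep certain future edges. This uses very little of the stream.

The difficulty is that the next query set depends on those future edges, so we do not know it. However, membership in that set is a local function of a sparse graph. A fresh block therefore gives an almost unbiased estimate of each membership bit, with a large but constant variance. One such estimate is useless, but the average over $K$ neighbors of a vertex is accurate when $K$ is large.

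This suffices because we need guidance only where the graph is dense, and there we have many neighbors to average over. Where the graph is sparse, we can keep every edge.

**Parameters.** Put $k=1/\varepsilon$ and $\alpha=(2k)^{-2k}$. For $i=1,\dots,k$, define
$$c_i=t_1\cdots t_{i-1},\qquad \kappa_i=\frac{\alpha\varepsilon}{60\,k\,c_i},\qquad t_i=\kappa_i^{-6}.$$
There are $2k/(\alpha\varepsilon)$ *phases*. Each phase contains $c_it_i$ *queries of level $i$* for every $i$, in the fixed order given in Section 3.1. Number all queries $1,\dots,J$.

In every phase, each vertex receives a fresh uniform *label* from $\{1,\dots,2k\}$. An edge is *admissible* for a level-$i$ query if its ends have labels $2i-1$ and $2i$ in that phase.

A level-$i$ query uses $3(\kappa_i^{-2}+1)$ blocks. We choose $p$ so that all blocks together fill $(0,\varepsilon]$. Edges that arrive after time $\varepsilon$ are *late*.

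Query $j$ has two more parameters, a degree $K_j$ and a number of colors $Q_j$. They will be chosen in the order $K_1,Q_1,K_2,Q_2,\dots$, as functions of $\varepsilon$ alone. It is essential that **$J$ and $p$ are fixed before them**. In the vertex model we assume $n\ge\max_jK_j$, since otherwise we can keep every edge.

> **Algorithm 1: TestAndKeep**
>
> At all times, keep every arriving edge that is accepted by an installed rule.
>
> For $j=1,\dots,J$, where query $j$ has level $i$:
> 1. Set $\kappa=\kappa_i$, $K=K_j$ and $C=\mathcal V$.
> 2. Repeat $\kappa^{-2}+1$ times, spending one new block on each of these steps:
>    - **Build** (Section 3.2). Install a rule for admissible edges inside $C$. It defines a set $S$ of *centers*, each with a *test set* $W_v\subseteq C$ of $K$ neighbors.
>    - **Test** (Section 3.3). For every vertex $w$, compute an estimate $g_w$ of $\mathbf 1[w\in I_j]$. Call a center $v$ *poor* if $\sum_{w\in W_v}g_w<\kappa^4K$, and *rich* otherwise.
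>    - **Count** (Section 3.4). For every vertex $u$, compute an estimate $\hat d_u$ of the number $d_u$ of poor centers $v$ with $u\in W_v$. Remove $R=\{u:\hat d_u\ge\kappa K\}$ from $C$.
>
> When the stream ends, output a maximum matching of the kept edges.

Let $F_j$ be the set of all edges kept on behalf of query $j$ **over the entire stream**. Once the blocks of query $j$ have passed, $F_j$ is determined by $G$ and the history, although the algorithm has seen only part of it. Each kept edge is annotated with the indices $j$ for which it lies in $F_j$. For each such $j$, it also receives an independent uniform color from $\{1,\dots,Q_j\}$.

We next define the query sets $I_j$.

### 3.1 Effect of answered queries on matching sizes

The sets $I_j$ come from a *reference computation* on the final graphs $F_1,F_2,\dots$. The streaming algorithm runs this computation only on small subgraphs, during Test steps.

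Given $I_j$, the reference computation obtains a matching $N_j\subseteq F_j$ inside $I_j$ as follows. Call an edge of $F_j$ *clean* if no other edge of $F_j$ that shares an end with it has the same color. Go through the colors in order, adding every clean edge inside $I_j$ whose ends are not yet matched by $N_j$. Then $N_j$ is maximal among the clean edges inside $I_j$.

The computation maintains a matching $M$, initially empty. A vertex is *free* if $M$ does not match it. A vertex of label $2i$ is *usable* if it is free or its mate has label $2i+1$. The *head* of a path is its last vertex.

Each phase starts with all vertices unused. It calls Extend$(1,\mathcal P)$, where $\mathcal P$ consists of the free vertices of label $1$, viewed as one-vertex paths. It then augments $M$ along all paths declared complete.

> **Algorithm 2: Extend$(i,\mathcal P)$**
>
> Repeat $t_i$ times, each time with the next query index $j$:
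> 1. Let $I_j$ consist of the heads of $\mathcal P$ and the unused usable vertices of label $2i$. Compute $N_j$.
> 2. For each edge $hx\in N_j$, where $h$ is a head, mark $x$ as used and append $x$ to a copy of the path ending in $h$. If $x$ is free, declare this copy *complete*. Otherwise append the mate of $x$ as well.
> 3. If $i<k$, call Extend$(i+1,\mathcal P')$, where $\mathcal P'$ is the possibly empty set of incomplete copies.
> 4. Delete from $\mathcal P$ every path that is now part of a complete path.

The complete paths are vertex-disjoint augmenting paths with at most $2k$ vertices. Indeed, every even-labeled vertex is used at most once, and a path is deleted as soon as one of its extensions is complete. The order of the queries does not depend on the input, and every phase makes exactly $c_i$ calls of level $i$.

Computing $N_j$ takes $O(Q_j)$ local rounds. Every other operation takes $O(k)$ rounds, by passing messages along the paths. This gives:

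> **Locality.** Membership in $I_j$ is the output of an $r_j$-round local algorithm on the annotated graph $F_1\cup\dots\cup F_{j-1}$, where $r_j$ depends only on $\varepsilon$ and $Q_1,\dots,Q_{j-1}$.

Say that query $j$, of level $i$, is *answered* if at least one of the following holds:

- $|N_j|\ge\kappa_i^6n$;
- the late admissible edges inside $I_j$ have a vertex cover of size at most $15\kappa_in$.

**Lemma 3.2.** *If every query is answered with probability at least $1-\rho$, where $\rho=\alpha\varepsilon/(4J)$, then the final matching satisfies $\mathbb E|M|\ge\mu(G)-2\varepsilon n$.*

*Proof.* Let $M^*$ be a maximum matching of the late edges, chosen without regard to the labels. Each edge is late with probability $1-\varepsilon$, so $\mathbb E|M^*|\ge\mu(G)-\varepsilon n/2$.

Fix a phase, and let $D=|M^*|-|M|$ at its start. Then $M\triangle M^*$ contains at least $D$ disjoint augmenting paths. At most $\varepsilon n/2$ of them have more than $2k$ vertices. Call one of these paths *good* if its labels read $1,2,3,\dots$ from one end. The new labels are independent of $M$ and $M^*$, so the expected number of good paths is at least $\alpha(\mathbb ED-\varepsilon n/2)$.

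Suppose all queries of the phase are answered. The $t_i$ queries made directly by a level-$i$ call use distinct vertices of label $2i$, so one of them has $|N_j|<\kappa_i^6n$. Choose one such query from every call, and let $Y$ be the union of their vertex covers. Then
$$|Y|\le\sum_i15\kappa_ic_in=\alpha\varepsilon n/4.$$
If some query is not answered, put $Y=\mathcal V$. Thus $\mathbb E|Y|\le\alpha\varepsilon n/2$.

We claim that every good path $v_1,\dots,v_{2\ell}$ meets $Y$ or a complete path. Suppose it meets neither. The vertex $v_1$ is a head in the level-1 call. Assume that $v_{2i-1}$ is a head in some level-$i$ call. It stays a head throughout that call, because it lies on no complete path.

The edge $v_{2i-1}v_{2i}$ is late, admissible and not covered by $Y$. So $v_{2i}\notin I_j$ for the chosen query of that call. As $v_{2i}$ is usable, it must already have been used. If $i<\ell$, its mate $v_{2i+1}$ became a head in a level-$(i+1)$ call at that moment, and the induction continues. If $i=\ell$, then $v_{2\ell}$ is free and lies on a complete path. This contradiction proves the claim.

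A complete path meets at most $2k$ good paths, and a vertex of $Y$ meets at most one. The expected gain of the phase is therefore at least
$$\frac{\alpha}{2k}\,(\mathbb ED-\varepsilon n).$$
The value of $D$ never increases, and the total gain over the $2k/(\alpha\varepsilon)$ phases is at most $n/2$. Hence $\mathbb ED\le 3\varepsilon n/2$ after the last phase. ∎

### 3.2 Building sparse rules

Fix an iteration of query $j$, and put $\Delta=K/\kappa$. We take $K$ to be a multiple of the integer $1/p$, so that $p\Delta$ is a positive integer. Besides the centers and their test sets, the Build step defines an exceptional vertex set $X$.

**Edge model.** Start with an empty graph $H$. During the block, add an arriving edge to $H$ if

- it is admissible and inside $C$,
- both its ends have $H$-degree less than $K$, and
- it is not parallel to an edge of $H$.

Keep the edges of $H$, and freeze $H$ when the block ends. The installed rule accepts every subsequent edge that satisfies the same three conditions for the frozen $H$.

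The centers are the vertices of $H$-degree $K$. The test set $W_v$ is the $H$-neighborhood of $v$, and $X=\emptyset$.

**Vertex model.** Every offline vertex of $C$ starts with load zero, and is *open* while its load is less than $p\Delta$. For an online vertex $v$ and a time $\tau$ in the block, let $\mathrm{pick}_\tau(v)$ be the first $K$ admissible neighbors of $v$, in a fixed order, that are open just before $\tau$. If there are fewer than $K$, take them all. A vertex $v$ that arrives at time $\tau$ in the block adds one to the load of every vertex of $\mathrm{pick}_\tau(v)$.

Record the closing times, and let $X$ be the set of vertices that close. The installed rule gives every subsequent online vertex $v$ an independent uniform time $\tau_v$ in the block. It accepts the edges from $v$ to $W_v=\mathrm{pick}_{\tau_v}(v)$. The centers are the subsequent online vertices with $|W_v|=K$. In this model, online vertices are never removed from $C$.

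In both models, let $m_u$ be the number of centers whose test set contains $u$.

**Lemma 3.3.** *The Build step has the following properties.*

1. *Every center $v$ is joined to each vertex of $W_v$ by an edge of $F_j$.*
2. *Every late admissible edge inside $C$ has an end in $S\cup X$, or has the same ends as an edge of $F_j$.*
3. *For every vertex $u$, we have $\mathbb Em_u\le\Delta$, $\|(m_u-\Delta)^+\|_2\le2\sqrt{\Delta/p}$ and $\|m_u\|_2\le3\Delta$.*
4. *$\mathbb E(|X|-\kappa n)^+\le\sqrt{n/p}$.*
5. *For every $s$, the number of edges that this step and its rule keep at any given vertex has $s$-th moment bounded in terms of $s,K,\kappa,p$.*

*Proof.* Property 1 holds by construction. So does Property 2 in the edge model. In the vertex model, a late vertex that is not a center picks all its admissible neighbors that are open at its time $\tau_v$. These include all its admissible neighbors in $C\setminus X$, which gives Property 2.

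*Edge model.* Properties 3 and 4 hold because $m_u\le K\le\Delta$ and $X=\emptyset$. For Property 5, let $a_u(\tau)$ count the unseen edges at $u$ that would be added to $H$ if they arrived at time $\tau$. The $H$-degree of $u$ jumps with intensity $a_u(\tau)/(1-\tau)$, which vanishes after $K$ jumps.

Every edge at $u$ accepted by the rule is counted by $a_u(\tau)$ throughout the block. The number of such edges is thus at most $\frac1p\int a_u(\tau)\,d\tau$. By Fact 2.1, this is dominated by $\Gamma_K/p$.

*Vertex model.* An online vertex keeps at most $K$ edges. For an offline vertex $u$, let $a_u(\tau)$ count the unseen online vertices $v$ with $u\in\mathrm{pick}_\tau(v)$. The load of $u$ jumps with intensity $a_u(\tau)/(1-\tau)$, which vanishes after $p\Delta$ jumps.

Let $e_u\ge m_u$ be the number of edges at $u$ accepted by the rule. Condition on the run up to the end of the block, but not on the times $\tau_v$. Then $e_u$ is a sum of independent Bernoulli variables, with mean
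$$\bar e_u\le\frac1p\int a_u(\tau)\,d\tau .$$
By Fact 2.1, $\bar e_u$ is dominated by $\Gamma_{p\Delta}/p$. This gives Property 5 and $\mathbb Em_u\le\Delta$. Moreover,
$$\|(m_u-\Delta)^+\|_2\le\|e_u-\bar e_u\|_2+\|(\bar e_u-\Delta)^+\|_2\le\sqrt\Delta+\sqrt{\Delta/p}.$$
Since $\Delta\ge1/p$, Property 3 follows.

Finally, suppose $b$ items arrive in the block. Then $p\Delta|X|\le Kb$, so $|X|\le\kappa b/p$. The mean and variance of $b$ are at most $pn$, which gives Property 4. ∎

### 3.3 Estimating the query set via local sampling

We first need to estimate whether a set is empty from a random sample of it.

**Lemma 3.4.** *For all $p,\xi\in(0,1)$ there is a constant $A_0$ such that the following holds. For every $q\in[p,1]$, there is a function $\psi$ with $|\psi|\le A_0$ and*
$$\big|\mathbb E\,\psi(\mathrm{Bin}(d,q))-\mathbf 1[d=0]\big|\le\xi\qquad\text{for all integers }d\ge0.$$

*Proof.* Put $L=\lceil1/(p\xi)\rceil$ and $x=1-p/L$. Let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$, and write
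$$P(y)=\frac{\mathsf T_L(y/x)}{\mathsf T_L(1/x)}=\sum_{\ell=0}^La_\ell y^\ell.$$
We have $\mathsf T_L(1/x)\ge1+L^2(1/x-1)\ge1/\xi$. Hence $P(1)=1$, and $|P(x^d)|\le\xi$ for all $d\ge1$.

Since $1-x^\ell\le p\le q$, the numbers $z_\ell=1-(1-x^\ell)/q$ lie in $[0,1]$. Define $\psi(b)=\sum_\ell a_\ell z_\ell^{\,b}$, with $0^0=1$. Then $|\psi|\le A_0:=\sum_\ell|a_\ell|$, and
$$\mathbb E\,\psi(\mathrm{Bin}(d,q))=\sum_\ell a_\ell(1-q+qz_\ell)^d=P(x^d).\qquad∎$$

**Lemma 3.5.** *For every $\eta>0$, the Test step can be implemented so that*
$$\mathbb E\sum_{v\in S}\Big|\sum_{w\in W_v}g_w-|W_v\cap I_j|\Big|\le\big(\eta\Delta+A\sqrt\Delta\big)\,n.$$
*Here $A$ depends on $\eta$, $\varepsilon$ and the parameters of earlier queries, but not on $K_j$.*

*Proof.* Write $F=F_1\cup\dots\cup F_{j-1}$ and $r=r_j$. In this proof, a constant may depend on the same quantities as $A$. Let $\mathcal H$ be the history at the start of the Test block. It determines $F$, $I_j$, $S$ and all test sets.

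*Step 1: balls are small on average.* Put $h=2r+2$. Let $\sigma(w)$ be two plus the number of edges of $F$ with an end within distance $h$ of $w$. We claim that for every $s$,
$$\mathbb E\sum_w\sigma(w)^s\le b_s\,n,\tag{1}$$
where $b_s$ depends only on $s$, $\varepsilon$ and the parameters of earlier queries.

Assign to each $w$ a vertex $z$ of largest degree within distance $h$ of it. Then $\sigma(w)\le(2+\deg_Fz)^{h+1}$. Also, $w$ can be reached from $z$ in at most $h$ steps through vertices of degree at most $\deg_Fz$. So $z$ is assigned to at most $(2+\deg_Fz)^h$ vertices, and
$$\sum_w\sigma(w)^s\le\sum_z(2+\deg_Fz)^{s(h+1)+h}.$$
The graph $F$ comes from a constant number of Build steps, so Lemma 3.3(5) gives (1).

*Step 2: the estimator.* Let $N$ and $\xi$ be constants chosen in Step 3. Take $\psi$ from Lemma 3.4, with $q$ the sampling probability of the Test block. Call an item *old* if it arrived before this block, and *new* otherwise.

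A *candidate* for $w$ is a set $T\subseteq F$ with $|T|\le N$ and $B_T(w)=T$. Its *interior* is the set of vertices within distance $r$ of $w$ in $T$. Breadth-first search from $w$ shows that a candidate $T$ equals $B_F(w)$ if and only if no edge of $F\setminus T$ touches its interior. Every candidate is a subset of $B_F(w)$, so there are at most $\sigma(w)^N$ candidates.

For a candidate $T$, define the following.

- $\varphi(T)\in\{0,1\}$ is the output at $w$ of the local algorithm for $I_j$, run on $T$.
- $O(T)$ is the set of new items that own an edge of $T$.
- $T$ is *plausible* if no edge of $F\setminus T$ that touches its interior is owned by an old item or by an item of $O(T)$.
- $d(T)$ is the number of new items outside $O(T)$ that own an edge of $F$ touching the interior of $T$.
- $b(T)$ is the number of those $d(T)$ items that arrive in the Test block.

Thus $T=B_F(w)$ exactly when $T$ is plausible and $d(T)=0$. The estimator is
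$$g_w=\sum_{T\text{ plausible}}\varphi(T)\;\frac{\mathbf 1[\text{all of }O(T)\text{ arrives in the block}]}{q^{|O(T)|}}\;\psi(b(T)).$$
The algorithm can evaluate it at the end of the block. A nonzero term, including its plausibility check, involves only edges of $F$ that have arrived, and all of these have been kept.

*Step 3: bias.* Given $\mathcal H$, the indicator in each term is independent of $b(T)$, which has law $\mathrm{Bin}(d(T),q)$. By Fact 2.2, $\varphi(B_F(w))=\mathbf 1[w\in I_j]$ whenever $B_F(w)$ is a candidate, and it is one if $\sigma(w)\le N$. So Lemma 3.4 gives
$$\beta_w:=\big|\mathbb E[g_w\mid\mathcal H]-\mathbf 1[w\in I_j]\big|\le\mathbf 1[\sigma(w)>N]+\xi\,\sigma(w)^N.$$
By (1), $\mathbb E\sum_w\beta_w^2\le(2b_1/N+2\xi^2b_{2N})\,n$. Choose $N$ and then $\xi$ so that this is at most $\eta^2n/9$. The Cauchy–Schwarz inequality and Lemma 3.3(3) now give
$$\mathbb E\sum_{v\in S}\sum_{w\in W_v}\beta_w=\mathbb E\sum_wm_w\beta_w\le\eta\Delta n.\tag{2}$$

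*Step 4: variance.* We have $|g_w|\le A_0p^{-N}\sigma(w)^N$. Given $\mathcal H$, the value $g_w$ depends only on which owners of edges of $B_F(w)$ arrive in the block. If one item owns edges of both $B_F(w)$ and $B_F(w')$, then $w$ and $w'$ are within distance $h$. So $g_w$ is conditionally independent of $g_{w'}$ for all but at most $\sigma(w)$ vertices $w'$.

Bound each nonzero covariance by the average of the two variances. This gives
$$\mathrm{Var}\Big(\sum_{w\in W_v}g_w\;\Big|\;\mathcal H\Big)\le\sum_{w\in W_v}y_w,\qquad y_w:=A_0^2\,p^{-2N}\sigma(w)^{2N+1}.$$
By (1), $\mathbb E\sum_wy_w^2\le A_1^2n$ for a constant $A_1$. Two applications of Cauchy–Schwarz yield
$$\mathbb E\sum_{v\in S}\Big|\sum_{w\in W_v}\big(g_w-\mathbb E[g_w\mid\mathcal H]\big)\Big|\le\Big(n\;\mathbb E\sum_wm_wy_w\Big)^{1/2}\le n\sqrt{3A_1\Delta}.$$
Together with (2), this proves the lemma. ∎

### 3.4 Answering a query

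We can now specify the Count step. In the edge model, all test sets are stored in $H$, so we set $\hat d_u=d_u$.

In the vertex model, we count the poor centers $v$ with $u\in W_v$ that have arrived by the end of the Count block. Those from the Test block get weight $1$. Those from the Count block get weight $1/q$, where $q$ is the sampling probability of that block. Given the history at the start of the Count block, the resulting $\hat d_u$ has mean $d_u$ and variance at most $m_u/p$.

In both models, therefore,
$$\mathbb E|\hat d_u-d_u|\le\sqrt{\Delta/p}.\tag{3}$$
Also, $\hat d_u>0$ only if $u$ lies in a test set, so $R\subseteq C$.

**Lemma 3.6.** *Given the parameters of earlier queries, $K_j$ and $Q_j$ can be chosen independently of $G$ and $n$ so that query $j$ is answered with probability at least $1-\rho$.*

*Proof.* Write $I=I_j$. Define the total error of an iteration as
$$Z=\sum_{v\in S}\Big|\sum_{w\in W_v}g_w-|W_v\cap I|\Big|+\sum_u|\hat d_u-d_u|+\sum_u(m_u-\Delta)^++K\,(|X|-\kappa n)^+.$$
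The last term vanishes in the edge model, and in the vertex model we have $n\ge K$. By Lemma 3.3, Lemma 3.5 and (3),
$$\frac{\mathbb EZ}{Kn}\le\frac\eta\kappa+\frac{A+4/\sqrt p}{\sqrt{\kappa K}}.$$
Since $A$ does not depend on $K$, we can make this arbitrarily small by choosing $\eta$ and then $K$. By Markov's inequality, we can thus ensure that with probability at least $1-\rho/2$,
$$Z\le\kappa^5Kn\quad\text{in all }\kappa^{-2}+1\text{ iterations}.\tag{4}$$

The expected number of edges of $F_j$ that are not clean is at most $\mathbb E\sum_u(\deg_{F_j}u)^2/Q_j$. By Lemma 3.3(5), we can choose $Q_j$ so that there are at most $\kappa^6n$ such edges with probability at least $1-\rho/2$.

Assume both events, and assume $|N_j|<\kappa^6n$. Let $Y$ consist of the ends of $N_j$ and one end of every edge that is not clean. Then $|Y|\le3\kappa^6n$, and $Y$ covers all edges of $F_j$ inside $I$. We extend $Y$ to the required cover using three bounds, each valid in every iteration.

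*(a) Few vertices of $I$ are removed.* By the definitions of $R$ and of poor centers, and since $\sum_{u\in I}d_u=\sum_{v\text{ poor}}|W_v\cap I|$,
$$\kappa K\,|R\cap I|\le\sum_{u\in I}\hat d_u\le\sum_{v\text{ poor}}\sum_{w\in W_v}g_w+Z\le2\kappa^4Kn.$$
So $|R\cap I|\le2\kappa^3n$.

*(b) If many centers are poor, many vertices are removed.* Suppose there are at least $3\kappa n$ poor centers. Using $\hat d_u<\kappa K$ outside $R$ and $d_u\le m_u$ on $R$,
$$3\kappa Kn\le\sum_ud_u\le\kappa Kn+\Delta|R|+Z.$$
So $|R|\ge\kappa^2n$.

*(c) Few vertices of $I$ are rich.* Consider the pairs $(v,w)$ with $v\in S\cap I$ and $w\in W_v\cap I$. By Lemma 3.3(1), each is an edge of $F_j$ inside $I$, so it meets $Y$. The number of pairs is therefore at most $K|Y|+\sum_{w\in Y}m_w$. It follows that
$$\kappa^4K\cdot|\{v\in I:v\text{ rich}\}|\le2\Delta|Y|+Z\le7\kappa^5Kn.$$
So $I$ contains at most $7\kappa n$ rich centers.

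By (b), at most $\kappa^{-2}$ iterations have $3\kappa n$ or more poor centers. Consider the first iteration that has fewer, and let $C$ be the candidate set at its start. By (a), $|I\setminus C|\le2\kappa n$. By (4), $|X|\le2\kappa n$. By Lemma 3.3(2), every late admissible edge inside $I$ meets
$$(I\setminus C)\;\cup\;\{\text{poor centers}\}\;\cup\;\{\text{rich centers in }I\}\;\cup\;X\;\cup\;Y.$$
This set has at most $(2+3+7+2+1)\kappa n=15\kappa n$ vertices, so the query is answered. ∎

### 3.5 Completing the analysis of TestAndKeep

*Proof of Theorem 3.1.* Choose $K_1,Q_1,\dots,K_J,Q_J$ in turn by Lemma 3.6. The reference matching $M$ consists of kept edges, and Lemma 3.2 gives $\mathbb E|M|\ge\mu(G)-2\varepsilon n$.

By Lemma 3.3(5), the expected number of kept edges is at most $cn$ for some $c=c(\varepsilon)$. We abort if it exceeds $cn/\varepsilon$. This happens with probability at most $\varepsilon$, so it costs at most $\varepsilon n$ in expectation. In the vertex model there are constantly many rules, and each keeps at most $\max_jK_j$ edges of an online vertex. ∎

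The labels, rules and estimates take $O_\varepsilon(n)$ words. A Test step enumerates sets of at most $N$ kept edges, one at a time, which takes polynomial time for fixed $\varepsilon$. Theorem 1.3 is thus the vertex case of Theorem 3.1, after rescaling $\varepsilon$.

*Proof of Theorem 1.2.* We may assume that $1/\varepsilon\ge2$ is an integer and that $\mu=\mu(G)\ge1$. For every power of two $s\le4n/\varepsilon$, map the vertices independently and uniformly to $s$ buckets. To do so, store one random bit string per vertex and use its prefixes.

Contracting the buckets gives a multigraph $G_s$ on $s$ vertices, whose edges arrive in random order. Loops are never admissible, so they are never kept. Run TestAndKeep with parameter $\varepsilon^2$ on every $G_s$ in parallel, recording the original ends of each kept edge. This takes $\sum_sO_\varepsilon(s)=O_\varepsilon(n)$ words. Every matching of $G_s$ is also a matching of $G$, and we output the largest one found.

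One of the values satisfies $4\mu/\varepsilon\le s<8\mu/\varepsilon$. Fix a maximum matching of $G$. For each of its edges, the probability that one of its ends shares a bucket with another matched vertex is at most $4\mu/s\le\varepsilon$. Hence $\mathbb E\mu(G_s)\ge(1-\varepsilon)\mu$. By Theorem 3.1, the output has expected size at least
$$(1-\varepsilon)\mu-3\varepsilon^2s\ge(1-25\varepsilon)\mu.$$
Rescaling $\varepsilon$ finishes the proof. ∎

## 4 Further considerations

### 4.1 Success probability

The output never exceeds $\mu(G)$, so Markov's inequality applies to the shortfall. Running Theorem 1.2 with parameter $\varepsilon\delta$ gives a $(1-\varepsilon)$-approximation with probability at least $1-\delta$, for any fixed $\delta>0$.

### 4.2 Randomly partitioned inputs

Suppose each edge is given to one of several parties, independently and uniformly. Each party sends one message to the next, and the last party outputs a matching. For two parties and near-linear messages, Azarmehr and Behnezhad [AzB23] obtained a ratio of $5/6-\varepsilon$.

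**Corollary 4.1.** *For any number of parties, messages of $O_\varepsilon(n\log n)$ bits give an expected ratio of $1-\varepsilon$.*

*Proof.* Divide $[0,1]$ into equal intervals, one per party. Each party gives its edges independent uniform timestamps in its own interval, runs the algorithm of Theorem 1.2 on them, and forwards the memory state. The timestamps are independent and uniform on $[0,1]$, as the analysis requires. ∎

## 5 Discussion and future directions

A random prefix can be used to learn advice as well as to test it. An $\varepsilon$ fraction of the stream determines constantly many simple rules, and the $O_\varepsilon(n)$ edges kept with them contain a near-maximum matching. Several questions remain.

1. **Dependence on $\varepsilon$.** Every degree $K_j$ must dominate the noise created by all earlier queries, so our algorithm is not practical. The lower bound of [AB21] leaves room for $2^{\mathrm{poly}(1/\varepsilon)}\,n\,\mathrm{polylog}\,n$ memory. Can this be achieved?

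2. **Small shortlists.** What is the best ratio with shortlists of size two or three? Size one is the classical random-order problem, whose optimal ratio is still unknown.

3. **Other problems.** Lemma 3.5 uses nothing about matchings beyond the locality of the reference computation. It may apply to other problems that are solved by constantly many local improvements, such as weighted matching.

## References

- [AB21] S. Assadi and S. Behnezhad. Beating two-thirds for random-order streaming matching. ICALP 2021.
- [ACR26] S. Ahmadian, E. Cohen and M. Roghani. Stochastic matching via local sparsification. arXiv:2605.14195.
- [AKL16] S. Assadi, S. Khanna and Y. Li. The stochastic matching problem with (very) few queries. EC 2016.
- [AzB23] A. Azarmehr and S. Behnezhad. Robust communication complexity of matching: EDCS achieves 5/6 approximation. ICALP 2023.
- [BDH20] S. Behnezhad, M. Derakhshan and M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. STOC 2020.
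- [Ber20] A. Bernstein. Improved bounds for matching in random-order streams. ICALP 2020.
- [CGLB24] D. Choo, T. Gouleakis, C. K. Ling and A. Bhattacharyya. Online bipartite matching with imperfect advice. arXiv:2405.09784.
- [CGPV25] F. Chierichetti, M. Giacchini, A. Panconesi and A. Vattani. A new impossibility result for online bipartite matching problems. arXiv:2504.14251.
- [Kap13] M. Kapralov. Better bounds for matchings in the streaming model. SODA 2013.
- [Kap21] M. Kapralov. Space lower bounds for approximating maximum matching in the edge arrival model. SODA 2021.
- [KMM12] C. Konrad, F. Magniez and C. Mathieu. Maximum matching in semi-streaming with few passes. APPROX 2012.
- [KW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.
- [McG05] A. McGregor. Finding graph matchings in data streams. APPROX 2005.
- [MMPS17] M. Monemizadeh, S. Muthukrishnan, P. Peng and C. Sohler. Testable bounded degree graph properties are random order streamable. ICALP 2017.
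- [PT26] B. Peng and Z. G. Tang. Harmonic Ranking for edge-weighted oblivious matching. arXiv:2608.12176.
- [WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.
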